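\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sX}{\mathcal{X}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{The Strong Secrecy Capacities of Computable Ergodic Fading Gaussian Channels Are Exactly the Nonnegative $\Pi_3$ Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which real numbers occur as the secrecy capacity of a fast-fading Gaussian wiretap channel with computable parameters. The fading is stationary and ergodic with finite ergodic capacities, each receiver knows its own fading, the transmitter knows only the statistics, and the unnormalized information leakage must vanish. The secrecy capacities are exactly the nonnegative numbers in the class $\Pi_3$ of the arithmetical hierarchy. All of them occur with bounded fading that is i.i.d.\ at the legitimate receiver and strongly mixing at rate $1/n$ at the eavesdropper. This rate is sharp: with mixing rate $o(1/n)$ at the eavesdropper, and also with i.i.d.\ fading on both links, the secrecy capacities are exactly the nonnegative numbers in $\Sigma_1$. Boche, Grigorescu, Schaefer, and Poor stated that i.i.d.\ fading yields secrecy capacities outside $\Sigma_1\cup\Pi_1$. We show that this holds for the difference of the two ergodic capacities but not for the secrecy capacity, and we determine the joint range of these two quantities.
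\end{abstract}

\section{Introduction}

The wiretap channel goes back to Wyner \cite{wyner}. A sender, Alice, wants a receiver, Bob, to recover her message while an eavesdropper, Eve, learns almost nothing about it. The best possible rate is the secrecy capacity $C_S$. It was found for general discrete memoryless channels in \cite{ck} and for Gaussian channels in \cite{lh}. Under fast fading that Alice does not observe, a natural candidate is the difference $R_G=C_1-C_2$ of the ergodic capacities of Bob and Eve. In \cite{lj} it was shown that $C_S=R_G$ for i.i.d.\ fading with suitably ordered distributions. For ergodic fading, general formulas under a variational-distance criterion were given in \cite{bl}. In \cite{lvl}, strong secrecy was achieved within a constant of $R_G$, provided that the large deviation probabilities of Eve's fading are $o(1/n)$ at blocklength $n$.

A capacity can serve as a benchmark for codes only if it can be evaluated, and this is not always possible. No algorithm computes the capacity of all finite-state channels \cite{ep,fsc}. A single computable channel can have a non-computable capacity in the case of compound channels \cite{compound}, colored Gaussian noise \cite{acgn}, and fast fading without secrecy (see \cite{bgsp} and \cite[Sec.~2.5]{report}). The arithmetical hierarchy of real numbers \cite{zw} measures how severe this failure is. In these three cases the capacity lies in $\Sigma_1$ or in $\Pi_1$, so that convergent lower bounds or convergent upper bounds can still be computed. Recently, the capacities of acyclic Gaussian relay networks with rational gains were shown to be exactly the nonnegative $\Sigma_1$ numbers \cite{wydaeghe}.

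The closest work to ours is that of Boche, Grigorescu, Schaefer, and Poor \cite{bgsp}. Let $\underline{\Delta}_2$ be the set of differences of two $\Sigma_1$ numbers. Their main theorem \cite[Thm.~2]{bgsp} states that every positive $x\in\underline{\Delta}_2\setminus(\Sigma_1\cup\Pi_1)$ is, up to a computable offset, the secrecy capacity of a computable channel with i.i.d.\ fading. Their argument concerns the expression $R_G$. It identifies $R_G$ with $C_S$ without imposing an order on the fading distributions. Table~\ref{tab} compares these results with ours.

\begin{table}[ht]
\centering
\begin{tabular}{||l|l|l||}
\hline
Quantity & Values & Reference\\
\hline
Capacity, compound channel & contained in $\Pi_1$ & \cite{compound,bgsp}\\
Capacity, colored Gaussian noise & contained in $\Sigma_1$ & \cite{acgn,bgsp}\\
Capacity, fast fading & contained in $\Sigma_1$ & \cite{report}\\
Capacity, acyclic Gaussian relay networks & $\Sigma_1\cap[0,\infty)$ & \cite{wydaeghe}\\
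$R_G$, i.i.d.\ fading & in $\underline{\Delta}_2$, possibly outside $\Sigma_1\cup\Pi_1$ & \cite{bgsp}\\
\hline
$C_S$, ergodic fading & $\Pi_3\cap[0,\infty)$ & Theorems \ref{thm:main}, \ref{thm:upper}\\
$C_S$, Eve's fading mixing at rate $1/n$ & $\Pi_3\cap[0,\infty)$ & Theorems \ref{thm:main}, \ref{thm:upper}\\
$C_S$, Eve's fading mixing at rate $o(1/n)$ & $\Sigma_1\cap[0,\infty)$ & Theorems \ref{thm:mixing}, \ref{thm:pairs}\\
$(C_S,R_G)$, i.i.d.\ fading & $(a,a-b)$ with $a,b\in\Sigma_1\cap[0,\infty)$ & Theorems \ref{thm:iid}, \ref{thm:pairs}\\
\hline
\end{tabular}
\caption{Arithmetic complexity for computable channels. The last four rows are exact ranges in the model of Section~\ref{sec:model}.}\label{tab}
\end{table}

We study the operational strong secrecy capacity for stationary ergodic fading with finite $C_1$ and $C_2$, where each receiver knows its own fading.

{\bf Question 1:} \emph{Which real numbers are secrecy capacities of computable fading channels?}

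The answer is all nonnegative numbers in $\Pi_3$, and no others. These numbers are attained without an offset. Since
\[
\underline{\Delta}_2\subsetneq\Delta_2\subsetneq\Pi_2\subsetneq\Delta_3\subsetneq\Pi_3,
\]
the conclusion is much stronger than the absence of monotone computable bounds: the secrecy capacity need not be the limit of any computable sequence. In contrast to the model of \cite{bgsp}, Eve's fading in our construction has memory. This leads to a second question.

{\bf Question 2:} \emph{How much memory is needed to move the secrecy capacity out of $\Sigma_1$?}

A strong mixing coefficient of at most $1/n$ for Eve suffices for all of $\Pi_3\cap[0,\infty)$, while a coefficient $o(1/n)$ forces $C_S\in\Sigma_1$. In particular, \cite[Thm.~2]{bgsp} does not hold for the operational secrecy capacity of i.i.d.\ channels.

{\bf Question 3:} \emph{For i.i.d.\ fading, how are the complexities of $C_S$ and $R_G$ related?}

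The pairs $(C_S,R_G)$ are exactly the pairs $(a,a-b)$ with nonnegative $a,b\in\Sigma_1$. This contains the theorem of \cite{bgsp} as a statement about $R_G$, removes its offset at any prescribed power, and prescribes the secrecy capacity at the same time. Moreover, for i.i.d.\ fading $C_S$ is computable whenever $C_1$ is.

The coding tools in the appendix adapt known methods: channel resolvability \cite{hayashi,bl,hk}, the $o(1/n)$ condition of \cite{lvl}, the converse of \cite{ck} with the time sharing required by a cost constraint \cite{sreekumar}, and layered signaling \cite{ty,lj}. The idea of encoding a $\Sigma_1$ number in small, distant bumps of a density is taken from \cite{bgsp}. Our main new ingredient is Proposition~\ref{prop:burst}, which encodes a $\Sigma_3$ number in rare bursts of Eve's fading and gives the resulting secrecy capacity exactly.

\section{Channel Model}\label{sec:model}

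At time $i$, Alice sends $X_i\in\C$, and Bob and Eve receive
\[
Y_i=H_iX_i+N_{1,i},\qquad Z_i=G_iX_i+N_{2,i}.
\]
The noise variables are i.i.d.\ $\mathcal{CN}(0,1)$. Arbitrary computable noise powers $\sigma_1^2,\sigma_2^2>0$ reduce to this case when the outputs are divided by $\sigma_1$ and $\sigma_2$. The fading processes $H=(H_i)_{i\in\Z}$ and $G=(G_i)_{i\in\Z}$ are real, stationary, ergodic, and independent of the message, the encoder's randomness, and the noise. Bob knows $H$, Eve knows $G$, and Alice knows only their laws. The joint law of $H$ and $G$ does not enter the definitions below, so we take them to be independent. Their marginal probability density functions (pdfs) are $f_H$ and $f_G$.

Logarithms are natural unless a base is shown. We write
\[
c_P(a)=\log(1+Pa^2),\quad C_1(P)=\E c_P(H_1),\quad C_2(P)=\E c_P(G_1),\quad R_G=C_1-C_2.
\]
\emph{Throughout, $C_1$ and $C_2$ are assumed finite.} This does not depend on $P$, because $|c_P-c_{P'}|\le|\log(P/P')|$.

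\begin{defn}
An $(n,M)$\emph{-code} consists of a stochastic encoder from $\{1,\dots,M\}$ to $\{x\in\C^n:\|x\|^2\le nP\}$ and a decoder acting on $(Y^n,H^n)$. For a uniform message $W$, its error probability is denoted by $\sE$ and its \emph{leakage} is $\sL=I(W;Z^n,G^n)$.
\end{defn}

\begin{defn}
A rate $R$ is \emph{achievable} if, for all $\epsilon,\delta>0$ and all sufficiently large $n$, some $(n,M)$-code satisfies $\frac1n\log M\ge R-\delta$, $\sE\le\epsilon$, and $\sL\le\epsilon$. The \emph{secrecy capacity} $C_S(P)$ is the largest achievable rate.
\end{defn}

This is the strong secrecy criterion of \cite{bgsp}, with Eve's knowledge of her fading made explicit as in \cite{lvl}. We measure the memory of $G$ by its \emph{strong mixing coefficient}
\[
\mu_G(n)=\sup\big\{|\Pr[A\cap B]-\Pr[A]\Pr[B]|:\ A\in\sigma(G_i:i\le0),\ B\in\sigma(G_i:i\ge n)\big\}.
\]
A stationary process with $\mu_G(n)\to0$ is ergodic. For laws $\nu,\nu'$ on $\R$, write $\nu\succeq\nu'$ if $\nu(|a|>r)\ge\nu'(|a|>r)$ for all $r$. We identify a pdf with its law.

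\begin{thm}[\cite{lj}]\label{thm:lj}
If $H$ and $G$ are i.i.d.\ and $f_H\succeq f_G$, then $C_S(P)=R_G(P)$.
\end{thm}

Lemmas~\ref{lem:profile} and~\ref{lem:single} include a proof for the present definitions. For general channels we need more general signals. Let $U$ be finite-valued, let $X\in\C^k$ be jointly distributed with $U$, and let $N\sim\mathcal{CN}(0,I_k)$ be independent of both. The \emph{power} of $(U,X)$ is $\frac1k\E\|X\|^2$, and its \emph{profile} is the bounded function
\[
J(g)=I(U;g\circ X+N),\qquad g\in\R^k,
\]
where $\circ$ is the coordinatewise product. If $X$ is also finite-valued, we call $(U,X)$ a \emph{$k$-letter input}. The input is \emph{rational} if its probabilities and the real and imaginary parts of the values of $X$ are rational. Put
\begin{equation}\label{eq:Cstar}
C^*(P)=\sup\ \tfrac1k\,\E\big[J(H^k)-J(G^k)\big],
\end{equation}
where the supremum is over all $k$ and all rational $k$-letter inputs of power less than $P$.

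Let $\sJ_P$ be the set of averages $J=\frac1k\sum_{j=1}^kJ_j$ of profiles of rational one-letter inputs whose average power is less than $P$. For laws $\nu,\nu'$ under which $c_P$ is integrable, put
\begin{equation}\label{eq:Phi}
\Phi_P(\nu,\nu')=\sup_{J\in\sJ_P}\int J\,d(\nu-\nu').
\end{equation}
By Lemma~\ref{lem:single}, $\Phi_P(f_H,f_G)$ is the secrecy capacity under i.i.d.\ fading.

\section{Computability Framework}

We recall the notions that we use. See \cite{pr,soare,zw} for details.

\subsection{Computable Numbers and Sequences}
A sequence $(x_n)$ of reals is \emph{computable} if a Turing machine, on input $(n,m)$, returns a rational within $2^{-m}$ of $x_n$. A real number is computable if the corresponding constant sequence is. The computable reals form the set $\R_c$.

\subsection{Computable Functions and Channels}
A function on $\R^n$ is \emph{computable} if it maps computable sequences to computable sequences and is effectively uniformly continuous on the cubes $[-A,A]^n$, uniformly in $A\in\N$. On $(0,\infty)$ we use the intervals $[1/A,A]$ instead. Integrals and maxima of computable functions over such cubes, or over simplices, can be computed \cite{pr}.

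\begin{defn}
A stationary process is \emph{computable} if, for each $n$, its first $n$ coordinates have a computable pdf, uniformly in $n$. A channel is computable if $H$ and $G$ are.
\end{defn}

Since a pdf is nonnegative with integral one, we can search for a cube that carries all but $2^{-m}$ of its mass. These pdfs are therefore continuous and computable in $L^1$, as in \cite{bgsp}. It also follows that \emph{the expectation of a computable function with a known bound is computable}, uniformly in all data. This applies to the profile of an input with computable values and probabilities, which is given by integrals of explicit functions with Gaussian tails.

\subsection{Arithmetical Hierarchy}
\begin{defn}[\cite{zw}]
A real $x$ belongs to $\Sigma_n$ if $x=\sup_{m_1}\inf_{m_2}\sup_{m_3}\cdots r_{m_1,\dots,m_n}$, with $n$ alternating operators, for a computable array of rationals. Further, $\Pi_n=\{-x:x\in\Sigma_n\}$ and $\Delta_n=\Sigma_n\cap\Pi_n$.
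\end{defn}

We have $\Delta_1=\R_c$, $\Sigma_n\ne\Pi_n$, and $\Sigma_n\cup\Pi_n\subset\Delta_{n+1}$ \cite{zw}. The class $\underline{\Delta}_2=\{a-b:a,b\in\Sigma_1\}$ of weakly computable reals is a proper subset of $\Delta_2$ \cite{awz}.

A set of rationals is $\Sigma^0_3$ if it has the form $\{q:\exists i\,\forall j\,\exists k\ R(q,i,j,k)\}$ with $R$ decidable. Equivalently \cite[Ch.~IV]{soare}, it has the form
\begin{equation}\label{eq:normal}
\{q:\ \text{for some $j$, the relation $R'(q,j,k)$ holds for infinitely many $k$}\}
\end{equation}
with $R'$ decidable. We use the standard equivalences
\begin{equation}\label{eq:cuts}
x\in\Pi_3\iff\{q\in\Q:q>x\}\text{ is }\Sigma^0_3,\qquad x\in\Sigma_3\iff\{q\in\Q:q<x\}\text{ is }\Sigma^0_3.
\end{equation}
To see the first, note that $q>\inf_i\sup_j\inf_kr_{ijk}$ means $\exists i\,\exists q'<q\,\forall j\,\exists k\ r_{ijk}<q'$. Conversely, let $R$ define $\{q>x\}$ and fix a rational $q_0>x$. Put $r_{(q,i),j,k}=\min(q,q_0)$ if $R(q,i,j,k)$ holds and $r_{(q,i),j,k}=q_0$ otherwise. Then $x=\inf\sup\inf r$. The second equivalence follows by changing signs.

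\section{Computability of Wiretap Fading Capacity}

We first realize every nonnegative $\Pi_3$ number and then show that no other number occurs. After that we treat faster mixing and i.i.d.\ fading. For $A\ge1$, let $\beta_A(a)=\max(0,1-|a-A-1|)$ be the triangular pdf on $[A,A+2]$.

\begin{thm}\label{thm:main}
Let $x\in\Pi_3$ with $x\ge0$, and let $P_0>0$ be computable. There is a computable channel with bounded fading, with $H$ i.i.d.\ and $\mu_G(n)\le1/n$ for all $n$, such that
\[
C_S(P)=x\,v(P)\qquad\text{for all }P>0,
\]
where $v$ is a positive computable function with $v(P_0)=1$.
\end{thm}

The proof rests on the following construction. Eve's fading occasionally improves for a long time. A burst that covers a whole codeword with probability of order $1/n$ does not affect her average rate. However, if it reveals a fixed fraction of the message, it contributes a constant to the leakage. A code must therefore resist every burst strength that recurs with such a probability at infinitely many scales, and this condition has the form \eqref{eq:normal}.

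\begin{prop}\label{prop:burst}
Let $f_0,f_1$ be computable pdfs with $\int c_1f_0<\infty$, $f_1\succeq f_0$, and $f_1\le Kf_0$ for an integer $K\ge1$. Put $f_t=(1-t)f_0+tf_1$, and let $\theta\in\Sigma_3\cap(0,1]$. There is a computable stationary process $G$ with marginal $f_0$ and $\mu_G(n)\le1/n$ such that, for every i.i.d.\ process $H$ and every $P>0$,
\[
C_S(P)=\Phi_P(f_H,f_\theta).
\]
\end{prop}

\begin{proof}
\emph{Step 1: Encoding $\theta$.} Write $\{q<\theta\}$ in the form \eqref{eq:normal}. Effectively enumerate all pairs in $(\Q\cap[0,1])\times\N$ as $(q_l,j_l)$, $l\ge1$, and index the pairs $(l,k)$ by $m\ge1$. For $m=(l,k)$ put $t_m=q_l$. Put $w_m=2^{-l}$ if $R'(q_l,j_l,k)$ holds and $w_m=0$ otherwise. These computable sequences have two properties.
\begin{itemize}
\item[(a)] For every $w>0$, only finitely many $m$ satisfy $t_m>\theta$ and $w_m\ge w$.
\item[(b)] For every rational $t\in[0,\theta)$ there is a $w>0$ with $(t_m,w_m)=(t,w)$ for infinitely many $m$.
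\end{itemize}
For (a), the condition $w_m\ge w$ leaves finitely many $l$, and for $q_l>\theta$ the relation $R'(q_l,j_l,k)$ holds for only finitely many $k$. Property (b) is immediate from \eqref{eq:normal}.

\emph{Step 2: The process.} We use a discrete-time version of the infinite-source model of long-range dependence \cite{cox}. Let $\kappa=1/(6K)$. For all $m\ge1$ and $s\in\Z$, independently, declare the interval $\{s,\dots,s+2^m-1\}$ a \emph{burst of type $m$} with probability
\[
p_m=\kappa w_m4^{-m}.
\]
The expected number of bursts covering a given time is at most $\kappa$, so this number is almost surely finite. For $y>0$,
\begin{equation}\label{eq:cover}
\Pr[\text{a burst longer than $y$ covers time $i$}]\le\kappa\sum_{2^m>y}2^{-m}\le2\kappa/y.
\end{equation}
Define the state $T_i=t_m$, where $m$ is the largest type of a burst covering $i$. If no burst covers $i$, put $T_i=-\tau$, where the constant $\tau$ is chosen so that $\E T_i=0$. Then $0\le\tau\le\kappa/(1-\kappa)\le1/K$, so $f_{-\tau}=(1+\tau)f_0-\tau f_1$ is a pdf. Given the states, draw the $G_i$ independently with pdfs $f_{T_i}$, using an auxiliary i.i.d.\ sequence. The process $G$ is stationary, and its marginal is $f_0$ because $\E T_i=0$.

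By \eqref{eq:cover}, ignoring bursts longer than $y$ changes $(T_1,\dots,T_n)$ with probability at most $2\kappa n/y$. Only finitely many shorter intervals meet $\{1,\dots,n\}$. Hence $\tau$ and all mixed moments of the states are uniformly computable. The pdf $\E\prod_{i\le n}f_{T_i}(g_i)$ of $G^n$ is a polynomial in the values $f_0(g_i)$ and $(f_1-f_0)(g_i)$ with these moments as coefficients. Thus $G$ is computable.

Now delete all bursts that contain both $0$ and $n$. By \eqref{eq:cover}, this changes the process with probability at most $2\kappa/n$. Afterwards $(G_i)_{i\le0}$ and $(G_i)_{i\ge n}$ are independent. Therefore $\mu_G(n)\le6\kappa/n\le1/n$.

\emph{Step 3: Converse.} Put $\Gamma(t)=\Phi_P(f_H,f_t)$. By Lemma~\ref{lem:profile}(b), $\Gamma$ is continuous and nonincreasing on $[0,1]$. Let $R$ be achievable. Fix a rational $t\in[0,\theta)$, the corresponding $w$ from (b), and $\epsilon,\delta\in(0,1)$. For a large $m$ with $(t_m,w_m)=(t,w)$, put $n=2^{m-1}$ and take a code of length $n$ and rate at least $R-\delta$ with $\sE,\sL\le\epsilon$.

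Let $F$ be the event that a burst of type $m$ contains $\{1,\dots,n\}$ and no burst of larger type meets this set. There are $n+1$ suitable intervals of type $m$, so the first condition has probability at least $1-e^{-np_m}\ge np_m/2=\kappa w/(8n)$. The second is independent of the first and fails with probability at most $n\kappa2^{-m}\le1/2$. Hence
\[
\Pr[F]\ge\frac{\kappa w}{16n}.
\]
Given $F$, the variables $G_1,\dots,G_n$ are i.i.d.\ with pdf $f_t$. Let $J\ge0$ be the profile of $(W,X^n)$. Then
\[
\epsilon\ge\sL=\E J(G^n)\ge\Pr[F]\,\E[J(G^n)\mid F].
\]
On the i.i.d.\ channel $(f_H,f_t)$, the same code thus has leakage at most $16n\epsilon/(\kappa w)$ and error probability at most $\epsilon$. Lemmas~\ref{lem:fano} and~\ref{lem:single} give
\[
(1-\epsilon)(R-\delta)\le\Gamma(t)+\frac{16\epsilon}{\kappa w}+\frac{\log2}{n}.
\]
Let $m\to\infty$, then $\epsilon,\delta\to0$, and finally $t\uparrow\theta$. We obtain $R\le\Gamma(\theta)$.

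\emph{Step 4: A deviation bound.} Let $B\ge1$, $d_i\in[0,B]$, and $\delta\in(0,1)$. We claim that
\begin{equation}\label{eq:dev}
\Pr\Big[\sum_{i\le n}d_iT_i>\theta\sum_{i\le n}d_i+2\delta n\Big]=o(1/n).
\end{equation}
Put $\eta=\delta/(4B)$. Call type $m$ \emph{long} if $2^m>\eta n$ and \emph{short} otherwise. The probability that a long burst with $t_m>\theta$ meets $\{1,\dots,n\}$ is at most
\[
\sum_{2^m>\eta n,\ t_m>\theta}(n+2^m)p_m\le\Big(1+\frac1\eta\Big)\frac{2\kappa}{\eta n}\ \sup_{2^m>\eta n,\ t_m>\theta}w_m,
\]
where an empty supremum is zero. By (a), this is $o(1/n)$.

Condition on a configuration of long bursts in which this event does not occur. Let $D\subset\{1,\dots,n\}$ be the set of times that they do not cover, and let $T_i'$ be the state obtained from the short bursts alone. We have $T_i=T'_i$ on $D$ and $T_i\le\theta$ at the other times in $\{1,\dots,n\}$. Hence
\[
\sum_{i\le n}d_iT_i\le\theta\sum_{i\le n}d_i+\Xi,\qquad\Xi=\sum_{i\in D}d_iT_i'.
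\]
The conditioning does not affect the law of $T'$. Since the unconditional mean of $T_i$ is zero and all states lie in $[-1,1]$, \eqref{eq:cover} gives $|\E T'_i|\le4\kappa/(\eta n)$. Thus $\E\Xi\le B/\eta\le\delta n$ for large $n$.

The variable $\Xi$ is a function of the independent indicators of the short bursts meeting $\{1,\dots,n\}$. There are at most $2n$ such indicators of each type and at most $\log_2n$ short types. Changing an indicator of type $m$ changes $\Xi$ by at most $2B2^m\le b:=\delta n/2$. Reveal the indicators one at a time. The resulting Doob martingale has increments bounded by $b$, and its conditional variances sum to at most
\[
\sum_{m\text{ short}}2np_m(2B2^m)^2\le V:=8B^2n\log_2n.
\]
For such a martingale, Freedman's inequality \cite{freedman} gives $\Pr[\Xi-\E\Xi\ge y]\le(eV/(by))^{y/b}$. With $y=\delta n$ the exponent is $2$, so the bound is $O(n^{-2}\log^2n)$, uniformly in the long bursts. This proves \eqref{eq:dev}.

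\emph{Step 5: Achievability.} Take $J=\frac1k\sum_{j\le k}J_j\in\sJ_P$ and use its $k$ inputs periodically. Let $J_i$ be the profile used at time $i$, let $B\ge1$ bound these profiles, and put $S_n(g)=\sum_{i\le n}J_i(g_i)$. By the law of large numbers, $S_n(H^n)/n\to\int Jf_H$ in probability.

By Lemma~\ref{lem:profile}(a) and $f_1\succeq f_0$, the numbers $d_i=\int J_i(f_1-f_0)$ lie in $[0,B]$. Given the states, the variables $J_i(G_i)$ are independent and bounded, with means $\int J_if_0+d_iT_i$. Hoeffding's inequality and \eqref{eq:dev} yield
\[
\Pr\Big[S_n(G^n)>n\Big(\int Jf_\theta+4\delta\Big)\Big]=o(1/n).
\]
Lemma~\ref{lem:direct} gives $C_S(P)\ge\int J(f_H-f_\theta)$. Taking the supremum over $J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an integer $A\ge2$, let $f_H=f_1=\beta_A$ and $f_0=(\beta_1+\beta_A)/2$. Then $f_1\succeq f_0$ and $f_1\le2f_0$. By Lemma~\ref{lem:profile}(c),
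\[
\gamma(P):=\Phi_P(f_1,f_0)=\frac12\int c_P\,(\beta_A-\beta_1).
\]
This is a positive computable function. Choose $A$ so large that $\gamma(P_0)>x$, and put $\theta=1-x/\gamma(P_0)\in(0,1]$. A rational $q$ is below $\theta$ if and only if some rational $q'$ satisfies $x<q'<(1-q)\gamma(P_0)$. By \eqref{eq:cuts}, $\theta\in\Sigma_3$.

Apply Proposition~\ref{prop:burst}. Since $f_H-f_\theta=(1-\theta)(f_1-f_0)$, definition \eqref{eq:Phi} gives
\[
C_S(P)=(1-\theta)\gamma(P)=x\,\gamma(P)/\gamma(P_0).
\]
Both fading processes take values in $[1,A+2]$.
\end{proof}

\begin{rem}
Take a positive $x\in\Pi_3\setminus\Sigma_3$. Then $C_S(P)\notin\Sigma_3$ for every computable $P>0$. A finite limit superior or limit inferior of a computable sequence lies in $\Pi_2\cup\Sigma_2\subset\Sigma_3$. Hence no multi-letter formula of either form, with computable terms, describes this capacity.
\end{rem}

\begin{rem}
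The dependence on $P$ cannot be made additive with a computable function. If $C_S(P)=x+u(P)$ for such a function $u$, then $0\le C_S(1/k)\le C_1(1/k)\to0$ gives $x=\sup_k(-u(1/k))\in\Sigma_1$.
\end{rem}

The effect does not depend on special marginal distributions. The next theorem applies, for example, to Rayleigh fading on both links when Bob has the larger mean gain.

\begin{thm}\label{thm:marginals}
Let $P>0$ and the pdfs $f_H,f_G$ be computable, and let $f_G$ have unbounded support. Let $C_0$ be the secrecy capacity of the i.i.d.\ channel $(f_H,f_G)$ at power $P$. For every $x\in\Pi_3$ with $0<x\le C_0$, there is a computable channel with the same marginals, with $H$ i.i.d.\ and $\mu_G(n)\le1/n$, such that $C_S(P)=x$.
\end{thm}

\begin{proof}
We may assume $x<C_0$. Put $f_0=f_G$ and $F(r)=\int_{-r}^rf_G$. Let $G_*$ be the one of largest modulus among $K$ independent samples of $f_G$, drawn independently of $H_1$. Its pdf $f_1(a)=KF(|a|)^{K-1}f_0(a)$ is computable and satisfies $f_1\succeq f_0$ and $f_1\le Kf_0$.

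Put $\Gamma(t)=\Phi_P(f_H,f_t)$. By Lemma~\ref{lem:profile}(a),
\[
\Gamma(1)\le\E\big(c_P(H_1)-c_P(G_*)\big)^+\le\E\big[c_P(H_1)F(|H_1|)^K\big].
\]
Since $F<1$ everywhere, this tends to zero as $K\to\infty$. Fix $K$ with $\Gamma(1)<x$. The function $\Gamma$ is continuous and nonincreasing with $\Gamma(0)=C_0$. So there is a smallest $\theta\in(0,1)$ with $\Gamma(\theta)=x$.

For rational $t\in[0,1]$, we have $t<\theta$ if and only if some rational $q$ satisfies $q>x$ and $\Gamma(t)>q$. The first condition is $\Sigma^0_3$, and the second is recursively enumerable by \eqref{eq:Phi}. Hence $\theta\in\Sigma_3$, and Proposition~\ref{prop:burst} applies.
\end{proof}

We next show that Theorem~\ref{thm:main} exhausts all possibilities.

\begin{thm}\label{thm:upper}
For every computable channel and every computable $P>0$, we have $C_S(P)\in\Pi_3$.
\end{thm}

\begin{proof}
Let $\Psi(n,M)$ be the infimum of $\max(\sE,\sL)$ over all $(n,M)$-codes. We first show that $\Psi$ is computable, uniformly in $n$ and $M$.

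Given a rational $\eta\in(0,1/6)$, find an integer $A\ge1$ such that each of $H^n$ and $G^n$ lies in $[-A,A]^n$ with probability at least $1-\eta$. Compute a finite $(\eta/A)$-net $\sX$ of computable points in the ball $\|x\|^2\le nP$. Given any encoder, move each output to a nearest point of $\sX$. Then round its conditional distributions to distributions with denominator $\lceil|\sX|/\eta\rceil$. By \eqref{eq:tv}, the laws of $(W,Y^n,H^n)$ and $(W,Z^n,G^n)$ change by at most $3\eta$ in total variation. The optimal error probability changes by at most $3\eta$. By Lemma~\ref{lem:cont}(a), the leakage changes by at most $6\eta\log M+2h_2(3\eta)$, where $h_2$ is the binary entropy function.

There are finitely many rounded encoders. For each, the leakage and the optimal error probability $1-\frac1M\E\int\max_wp(y\mid w,H^n)\,dy$ are expectations of bounded computable functions. Minimizing over these encoders therefore approximates $\Psi(n,M)$ with a known error that vanishes with $\eta$.

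Fix an integer $K\ge C_1(P)$. By Lemma~\ref{lem:fano}, $C_S(P)\le K$, and $\Psi(n,M)\le1/2$ implies $M\le8^{nK+1}$. Thus a rational $q$ satisfies $q\le C_S(P)$ if and only if
\[
\forall k\ge2\ \exists n_0\ \forall n\ge n_0\ \exists M\le8^{nK+1}:\quad\log M\ge n\Big(q-\frac1k\Big)\ \text{ and }\ \Psi(n,M)\le\frac1k.
\]
A non-strict inequality between computable reals is a $\Pi^0_1$ condition, that is, its failure is recursively enumerable. Conjunction and bounded quantification preserve this property. The displayed statement therefore has the form $\forall\exists\forall$ with a decidable matrix. So $\{q>C_S(P)\}$ is $\Sigma^0_3$, and \eqref{eq:cuts} finishes the proof.
\end{proof}

The mixing rate in Theorem~\ref{thm:main} cannot be improved to $o(1/n)$.

\begin{thm}\label{thm:mixing}
If $\mu_G(n)=o(1/n)$, then $C_S(P)=C^*(P)$. If the channel and $P$ are also computable, then $C_S(P)\in\Sigma_1$. One algorithm produces, from their descriptions, a nondecreasing sequence of achievable rates that converges to $C_S(P)$.
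\end{thm}

\begin{proof}
Lemma~\ref{lem:fano} gives $C_S\le C^*$. For the reverse inequality, fix a $k$-letter input of power less than $P$ with profile $J\le B$, where $B\ge1$. Put $N=\lfloor(n-k)/k^2\rfloor$. Place independent copies of the input on the $kN$ disjoint blocks
\[
\{s+1,\dots,s+k\},\qquad s=(rN+j)k+r,\quad0\le r<k,\quad0\le j<N.
\]
The offsets $r$ are needed because $H$ need not be ergodic under the $k$-fold shift. We verify the hypotheses of Lemma~\ref{lem:direct} with $a=\E J(H^k)/k$ and $b=\E J(G^k)/k$.

Let $\mathsf T$ be the shift operator on square-integrable functions of $H$, and put $\varphi=J(H^k)$. By the mean ergodic theorem, $\frac1N\sum_{j<N}\mathsf T^{jk}\varphi$ converges in $L^2$ to a $\mathsf T^k$-invariant function $\varphi^*$. Since $\mathsf T$ is an isometry, the average over the blocks with offset $r$ converges to $\mathsf T^r\varphi^*$. The function $\frac1k\sum_{r<k}\mathsf T^r\varphi^*$ is $\mathsf T$-invariant and hence equals $\E\varphi$. Thus $S_n(H^n)/n\to a$ in $L^2$.

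For Eve we prove directly a bound of Fuk--Nagaev type (cf.\ \cite[Ch.~6]{rio}). Let $\zeta_1,\dots,\zeta_{kN}$ be the centered values of $J$ on her blocks, in time order. Then $|\zeta_i|\le B$, and the covariance inequality of \cite{ibragimov} gives $|\E\zeta_i\zeta_j|\le4B^2\mu_G(|i-j|)$ for $i\ne j$. A sum of $d$ consecutive terms therefore has variance $O(d\log d)$.

Fix $\delta>0$ and put $d=\lfloor\delta n/(3B)\rfloor$. Split the terms into consecutive groups of size $d$ and a remainder of fewer than $d$ terms. The number of groups is bounded in $n$. Call a group \emph{large} if its sum exceeds $\delta d$. By Chebyshev's inequality, this has probability $O(n^{-1}\log n)$. Two given non-adjacent groups are both large with probability at most
\[
O(n^{-2}\log^2n)+\mu_G(d)=o(1/n).
\]
If no such pair exists, then at most two groups are large, and $\sum_i\zeta_i\le\delta n+3Bd\le2\delta n$. This is the required bound for Eve, so $C_S=C^*$.

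Finally, the rational inputs of power less than $P$ can be enumerated, and their values in \eqref{eq:Cstar} are uniformly computable. Running maxima of rational lower approximations give the sequence of rates.
\end{proof}

\begin{rem}
Strong secrecy is essential in Theorem~\ref{thm:main}. Suppose that only $\sL\le n\epsilon$ is required. Then the factor $n$ can be dropped from the hypothesis on Eve in Lemma~\ref{lem:direct}, and the ergodic argument above applies to both links. Together with Lemma~\ref{lem:fano}, this shows that the weak secrecy capacity always equals $C^*(P)$. In contrast, the proof of Theorem~\ref{thm:main} with $x=0$ gives $C_S=0$ with $R_G(P_0)=\gamma(P_0)$ arbitrarily large. So the large deviation hypothesis of \cite{lvl} cannot be replaced by ergodicity, whatever codes are used.
\end{rem}

We now turn to the i.i.d.\ model of \cite{bgsp}. No order between $f_H$ and $f_G$ is assumed.

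\begin{thm}\label{thm:iid}
Let $H$ and $G$ be computable and i.i.d., and let $P>0$ be computable. Then
\[
C_S(P),\qquad C_S(P)-R_G(P),\qquad C_1(P)-C_S(P)
\]
are nonnegative and belong to $\Sigma_1$. In particular, $C_S(P)$ is computable if $C_1(P)$ is. This is the case if $\E|H_1|^s<\infty$ for some $s>0$.
\end{thm}

\begin{proof}
The first number is covered by Theorem~\ref{thm:mixing}. By Lemmas~\ref{lem:profile}(c) and~\ref{lem:single}, the second is nonnegative and equals
\[
\sup_{J,\rho}\int(c_P-J^\rho)(f_G-f_H).
\]
The pairs $(J,\rho)$ can be enumerated, and the functions $c_P-J^\rho$ are uniformly computable with known bounds. So this supremum is in $\Sigma_1$.

For the third number, let $\nu_T$ and $\nu'_T$ be the laws of $\min(|H_1|,T)$ and $\min(|G_1|,T)$, where $T\in\N$. By Lemma~\ref{lem:profile}(b),
\[
\int c_P\,d\nu_T-\Phi_P(\nu_T,\nu'_T)\le C_1(P)-C_S(P),
\]
and the left side converges to the right side as $T\to\infty$. By Lemma~\ref{lem:bounded}, the left side is a computable sequence. Nonnegativity follows from Lemma~\ref{lem:fano}.

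If $C_1(P)$ is computable, it follows that $C_S(P)\in\Sigma_1\cap\Pi_1=\R_c$. Under the moment condition we may take $s$ rational. Then
\[
0\le C_1(P)-\int c_P\,d\nu_T\le\E|H_1|^s\,\sup_{a\ge T}c_P(a)a^{-s},
\]
which tends to zero effectively.
\end{proof}

\begin{rem}
Suppose that $R_G(P)\notin\Sigma_1\cup\Pi_1$ for a computable i.i.d.\ channel, as in \cite[Thm.~2]{bgsp}. Theorem~\ref{thm:iid} shows that $C_S(P)>R_G(P)$. It also shows that $C_S(P)$ is not computable, since otherwise $R_G(P)\in\Pi_1$. Thus the conclusions of \cite{bgsp} on non-computability and on converse bounds remain true, but convergent achievable rates can be computed.

One can also see directly that $R_G$ is not a capacity for such a channel. The sequence $R_G(P)-R_G(P/k)$ is computable, because $|c_P-c_{P/k}|\le\log k$, and it converges to $R_G(P)$. If every $R_G(P/k)$ were nonnegative, then $R_G(P)$ would be its supremum and would lie in $\Sigma_1$. Hence $R_G$ is negative at some computable power.
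\end{rem}

At a given power, Theorem~\ref{thm:iid} contains the only restrictions on the pair $(C_S,R_G)$.

\begin{thm}\label{thm:pairs}
Let $a,b\in\Sigma_1$ be nonnegative and let $P_0>0$ be computable. There is a computable i.i.d.\ channel with
\[
C_S(P_0)=a\qquad\text{and}\qquad R_G(P)=a-b+u(P)\quad\text{for all }P>0,
\]
where $u$ is a computable function with $u(P_0)=0$.
\end{thm}

\begin{proof}
Write $c=c_{P_0}$ and $\Phi=\Phi_{P_0}$. We modify a pair of compactly supported pdfs in stages, starting from $f_H=f_G=\beta_1$. We keep track of
\[
S=\Phi(f_H,f_G)\qquad\text{and}\qquad D=S-\int c\,(f_H-f_G).
\]
Initially $S=D=0$. By Lemma~\ref{lem:bounded}, both can be computed at every stage.

A \emph{move} of rational size $d>0$ and rational mass $\epsilon>0$ adds $\epsilon(\beta_A-\beta_1)$ to one of the pdfs, where $A>1$ solves $\epsilon\int c\,(\beta_A-\beta_1)=d$. The left side is a computable, strictly increasing, unbounded function of $A$, so $A$ is computable. A move increases the pdf in the order $\succeq$. By Lemma~\ref{lem:profile}(b), there is a loss $\ell\ge0$ such that the move has the effect
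\begin{align*}
(S,D)&\mapsto(S+d-\ell,\ D-\ell)&&\text{if applied to }f_H,\\
(S,D)&\mapsto(S-\ell,\ D+d-\ell)&&\text{if applied to }f_G.
\end{align*}
We claim that $\ell\to0$ as $\epsilon\to0$ with $d$ fixed. For a move on $f_H$, each function $J^\rho$ from Lemma~\ref{lem:profile}(c) shows that the new value of $S$ is at least
\[
\int J^\rho(f_H-f_G)+d-\epsilon\sup(c-J^\rho),
\]
where $f_H,f_G$ are the pdfs before the move. For a move on $f_G$, each $J\in\sJ_{P_0}$ shows that it is at least $\int J(f_H-f_G)-\epsilon\sup J$. Both suprema are finite, and both integrals can be made arbitrarily close to $S$. This proves the claim.

Let $a_n\uparrow a$ and $b_n\uparrow b$ be computable sequences of rationals. At an odd stage $n\ge1$, compute a rational $d\ge0$ with
\[
(a_n-S)^+-2^{-n}\le d\le(a_n-S)^+.
\]
If $d>0$, search for a move on $f_H$ of size $d$ with $\epsilon\le2^{-n}$ and $\ell<2^{-n}$, and apply it. Testing the candidate masses in parallel, the search ends by the claim. At an even stage do the same with $b_n$, $D$, and $f_G$. The masses sum to at most one, so the functions remain pdfs.

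At all times $S\le a$ and $D\le b$. After an odd stage $n$ we have $S\ge a_n-2^{1-n}$, and the next stage lowers $S$ by at most $2^{-n-1}$. Hence $S\to a$, and in the same way $D\to b$. The losses sum to at most one. So the sizes of the moves on $f_H$ sum to at most $a+1$, and those on $f_G$ sum to at most $b+1$.

Stage $n$ changes a pdf by at most $2^{-n}$ in the supremum norm and $2^{1-n}$ in $L^1$. The limits are therefore computable pdfs, and they dominate the pdfs of every stage in the order $\succeq$. By monotone convergence applied to the added bumps, their ergodic capacities are finite and are the limits of those of the stages. Lemmas~\ref{lem:profile}(b) and~\ref{lem:single} now give $C_S(P_0)=a$ and $R_G(P_0)=a-b$. Finally, $u(P)=\int(c_P-c)(f_H-f_G)$ is computable because $|c_P-c|\le|\log(P/P_0)|$.
\end{proof}

\section{Conclusions}

For computable stationary ergodic fading with finite ergodic capacities and state information at the receivers only, the strong secrecy capacities form the set $\Pi_3\cap[0,\infty)$. If Eve's fading mixes at rate $o(1/n)$, the set shrinks to $\Sigma_1\cap[0,\infty)$, and convergent achievable rates can be computed.

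The two kinds of non-computability have different causes. Under i.i.d.\ fading it requires that Bob's fading have no finite moment of any positive order. With memory it occurs for bounded fading and for Rayleigh marginals, and it comes from rare long intervals in which Eve's channel is better than usual.

\appendix

For $A\in\N$, define the quantizer $Q_A\colon\C\to\C$ as follows. If $|x|>A$, then $Q_A(x)=0$. Otherwise $Q_A$ rounds the real and imaginary parts toward zero to multiples of $1/A$. This map is odd and finite-valued, $|Q_A(x)|\le|x|$, and $Q_A(x)\to x$ as $A\to\infty$. By Pinsker's inequality, the total variation distance satisfies
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(g\circ x+N,\ g\circ x'+N)\le\|g\circ(x-x')\|.
\end{equation}

\begin{lem}\label{lem:cont}
(a) Let $U,U'$ take values in the same $M$-element set, and let the laws of $(U,Y)$ and $(U',Y')$ have total variation distance $\eta$. Then $|I(U;Y)-I(U';Y')|\le2\eta\log M+2h_2(\eta)$.

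(b) Let $U$ be finite-valued and let $(U,X)$ have power at most $P$. Its profile is a pointwise limit of uniformly bounded profiles of rational inputs of power less than $P$.
\end{lem}

\begin{proof}
(a) Write both laws as mixtures with a common component of weight $1-\eta$. Conditioning on the mixture index lowers the conditional entropy of $U$ given $Y$ by at most $h_2(\eta)$. The remaining component contributes between $0$ and $\eta\log M$. So the two conditional entropies differ by at most $\eta\log M+h_2(\eta)$. The same holds for the entropies of $U$ and $U'$.

(b) Replace $X$ by $(1-1/A)Q_A(X)$, coordinatewise. The power is then less than $P$. Perturb the finitely many probabilities to rationals, by at most $1/A$ in total, keeping the power below $P$. For each fixed $g$, the joint laws of $U$ and the output converge in total variation by \eqref{eq:tv}. Apply (a).
\end{proof}

Let $\overline{\sJ}_P$ be the set of pointwise limits of sequences in $\sJ_P$. Apply the approximation in (b) to each term of a convex combination, and approximate the weights by rationals. This shows that $\overline{\sJ}_P$ contains every finite convex combination of profiles of one-letter inputs with average power at most $P$.

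\begin{lem}\label{lem:fano}
Every $(n,M)$-code satisfies
\[
(1-\sE)\log M-\log2\le\min\{nC_1(P),\ nC^*(P)+\sL\}.
\]
\end{lem}

\begin{proof}
Let $J$ be the profile of $(W,X^n)$. By Fano's inequality, the left side is at most $I(W;Y^n\mid H^n)=\E J(H^n)$. The Gaussian entropy bound and concavity in the power give $\E J(H^n)\le nC_1(P)$. Also $\sL=\E J(G^n)$, and Lemma~\ref{lem:cont}(b) gives $\E[J(H^n)-J(G^n)]\le nC^*(P)$.
\end{proof}

\begin{lem}\label{lem:direct}
For each $n$, let independent inputs $(U_j,X_j)$ from a fixed finite list be placed on disjoint blocks $B_j\subset\{1,\dots,n\}$, with zeros elsewhere. Assume that $\sum_j\E\|X_j\|^2\le nP'$ for some $P'<P$ and all large $n$. Let $J_j$ be their profiles, and put $S_n(g)=\sum_jJ_j(g|_{B_j})$. If for every $\delta>0$
\[
\Pr[S_n(H^n)<n(a-\delta)]\to0\qquad\text{and}\qquad n\Pr[S_n(G^n)>n(b+\delta)]\to0,
\]
then $C_S(P)\ge a-b$.
\end{lem}

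\begin{proof}
Necessarily $b\ge0$. Assume $a>b$ and take $0<6\delta<a-b$. For a fixed fading vector $g$, let $\imath_g$ be the information density between $\mathbf U=(U_j)$ and the output. It is a sum of at most $n$ independent terms $\imath_j$ and has mean $S_n(g)$. Each term is at most a constant $B$, namely the largest value of $-\log\Pr[U_j=u]$ over the list and over values $u$ of positive probability. Moreover, $\E e^{-\imath_j}\le1$. So the terms have uniformly bounded fourth moments, and
\begin{equation}\label{eq:fourth}
\Pr[|\imath_g-S_n(g)|>n\delta]=O(n^{-2})\quad\text{uniformly in }g.
\end{equation}

Put $M=\lceil e^{n(a-b-6\delta)}\rceil$ and $M'=\lceil e^{n(b+3\delta)}\rceil$. Draw independent copies $\mathbf U(w,w')$ of $\mathbf U$ for $w\le M$ and $w'\le M'$. To send $w$, choose $w'$ uniformly and draw the channel input from its conditional law given $\mathbf U(w,w')$. Bob looks for a unique codeword whose information density with his output is at least $n(a-2\delta)$. Averaged over codebooks,
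\[
\E\sE\le\Pr[\imath_{H^n}<n(a-2\delta)]+MM'e^{-n(a-2\delta)}\to0.
\]

For a fixed $g$, the leakage is at most the average divergence of Eve's output law given $w$ from the output law induced by $\mathbf U$. The likelihood ratio of these laws is $\frac1{M'}\sum_{w'}\exp\imath_g(\mathbf U(w,w');Z^n)$. Given the transmitted codeword and $Z^n$, every other exponential in the sum has mean one. Jensen's inequality yields
\[
\E\sL\le\E\log\big(1+e^{\imath_{G^n}}/M'\big)\le e^{-n\delta}+(nB+1)\Pr[\imath_{G^n}>n(b+2\delta)].
\]
This tends to zero by \eqref{eq:fourth} and the hypothesis on Eve.

Let $\pi$ be the probability, for a given codebook, that $\|X^n\|^2>nP$. By Hoeffding's inequality, $\E\pi\le e^{-2\lambda n}$ for some $\lambda>0$ and all large $n$. Hence there are codebooks with $\sE+\sL+e^{\lambda n}\pi\to0$. Replace every input that violates the power constraint by zero. The error probability changes by at most $\pi$, and by Lemma~\ref{lem:cont}(a) the leakage changes by $o(1)$. Thus $a-b-6\delta$ is achievable.
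\end{proof}

\begin{lem}\label{lem:profile}
(a) The profile $J$ of a one-letter input of power $p$ is even, vanishes at $0$, and satisfies
\[
0\le J(b)-J(a)\le c_p(b)-c_p(a)\qquad(0\le a\le b).
\]
The same holds with $p=P$ for all $J\in\overline{\sJ}_P$. The supremum in \eqref{eq:Phi} may be taken over $\overline{\sJ}_P$.

(b) If $\tilde\nu\succeq\nu$, then both $\Phi_P(\tilde\nu,\nu')-\Phi_P(\nu,\nu')$ and $\Phi_P(\nu',\nu)-\Phi_P(\nu',\tilde\nu)$ lie between $0$ and $\int c_P\,d(\tilde\nu-\nu)$.

(c) Let $J\in\sJ_P$ be given by inputs $(U_j,X_j)$, $j\le k$, of average power $p$, where each $X_j$ takes at most $m$ values. Put $L(a)=\frac1k\sum_jI(X_j;aX_j+N)$. For rational $\rho\in(0,P-p)$, define
\[
J^\rho(a)=J(a)+c_\rho(a)+L\big(a/\sqrt{1+\rho a^2}\big)-L(a).
\]
Then $0\le c_P-J^\rho\le\log(mP/\rho)$ and $\Phi_P(\nu,\nu')=\sup_{J,\rho}\int J^\rho\,d(\nu-\nu')$. Moreover, $\Phi_P(\nu,\nu')\ge\int c_P\,d(\nu-\nu')$, with equality if $\nu\succeq\nu'$.
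\end{lem}

\begin{proof}
(a) Evenness follows from the symmetry of the noise. The increment bound is the Gaussian wiretap converse \cite{lh}. For $0<a<b$, write $Y_b=X+N/b$ and $Y_a=Y_b+N'$, where $N'$ is independent Gaussian noise of variance $s=a^{-2}-b^{-2}$. Then
\[
0\le J(b)-J(a)=I(U;Y_b\mid Y_a)\le h(Y_b\mid Y_a)-h(Y_b\mid Y_a,X).
\]
Linear estimation bounds the first differential entropy by $\log(\pi es(p+b^{-2})/(p+a^{-2}))$. The second equals $\log(\pi esa^2/b^2)$. The difference of these expressions is $c_p(b)-c_p(a)$. For $a=0$, use the Gaussian entropy bound. The function $p\mapsto c_p(b)-c_p(a)$ is nondecreasing and concave, so the inequality passes to averages and limits. In particular $0\le J\le c_P$, and dominated convergence gives the last assertion.

(b) By (a), both $J$ and $c_P-J$ are nondecreasing in $|a|$. Hence $0\le\int J\,d(\tilde\nu-\nu)\le\int c_P\,d(\tilde\nu-\nu)$ for every $J\in\sJ_P$. Take suprema.

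(c) We superimpose a weak Gaussian layer. Let $V\sim\mathcal{CN}(0,\rho)$ be independent of everything else, and put $V_A=Q_A(V)$. Since $\E V_A=0$, the inputs $((U_j,V_A),X_j+V_A)$ have average power at most $p+\rho<P$. With $Y=a(X_j+V_A)+N$, the chain rule gives
\begin{align*}
I(U_j,V_A;Y)&=I(U_j;Y\mid V_A)+I(X_j,V_A;Y)-I(X_j;Y\mid V_A)\\
&=J_j(a)+I(X_j;Y)+I(V_A;aV_A+N)-I(X_j;aX_j+N).
\end{align*}
As $A\to\infty$, the second term tends to $I(X_j;aX_j+aV+N)$ by \eqref{eq:tv} and Lemma~\ref{lem:cont}(a). The third tends to $c_\rho(a)$, by the Gaussian upper bound and the lower semicontinuity of mutual information under weak convergence. So $J^\rho$ is a pointwise limit of members of $\overline{\sJ}_P$. Therefore $0\le J^\rho\le c_P$ and $\int J^\rho\,d(\nu-\nu')\le\Phi_P(\nu,\nu')$.

As $\rho\to0$ we have $J^\rho\to J$ pointwise, so dominated convergence gives the formula for $\Phi_P$. The bound on $c_P-J^\rho$ follows from $J\ge0$, $0\le L\le\log m$, and $c_P-c_\rho\le\log(P/\rho)$. The zero input gives $J^\rho=c_\rho$, and $\rho\uparrow P$ yields the lower bound on $\Phi_P$. If $\nu\succeq\nu'$, the matching upper bound follows from (b) and $\Phi_P(\nu',\nu')=0$.
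\end{proof}

The next lemma is the analogue for our channel of the finite-alphabet formula in \cite{sreekumar}.

\begin{lem}\label{lem:single}
If $H$ and $G$ are i.i.d., then $C_S(P)=C^*(P)=\Phi_P(f_H,f_G)$.
\end{lem}

\begin{proof}
Use the inputs of any $J\in\sJ_P$ periodically. Hoeffding's inequality and Lemma~\ref{lem:direct} give $\Phi_P\le C_S$, and Lemma~\ref{lem:fano} gives $C_S\le C^*$.

Now take a $k$-letter input $(U,X^k)$ of power less than $P$. Put $\tilde Y_i=(Y_i,H_i)$, $\tilde Z_i=(Z_i,G_i)$, and $V_i=(\tilde Y^{i-1},\tilde Z_{i+1}^k)$. Telescoping gives
\begin{align*}
I(U;\tilde Y^k)-I(U;\tilde Z^k)&=\sum_i\big[I(U;\tilde Y^i,\tilde Z_{i+1}^k)-I(U;\tilde Y^{i-1},\tilde Z_i^k)\big]\\
&=\sum_i\big[I(U;\tilde Y_i\mid V_i)-I(U;\tilde Z_i\mid V_i)\big].
\end{align*}
The fading and noise at time $i$ are independent of $(U,X_i,V_i)$. So, given $V_i=v$, the pair $(U,X_i)$ is a one-letter input to the same channel.

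To each one-letter input associate the point $(\text{power},\int J(f_H-f_G))\in\R^2$. The power of $(U,X^k)$ and its value in \eqref{eq:Cstar} form an average of such points over $i$ and $v$. The mean of an integrable random vector in $\R^2$ lies in the convex hull of its range. This average is therefore a finite convex combination, and it corresponds to a member of $\overline{\sJ}_P$. Hence $C^*\le\Phi_P$.
\end{proof}

\begin{lem}\label{lem:bounded}
Let $P$, $f_H$, and $f_G$ be computable, let $T\in\N$, and let $\nu_T,\nu'_T$ be the laws of $\min(|H_1|,T)$ and $\min(|G_1|,T)$. Then $\Phi_P(\nu_T,\nu'_T)$ is computable, uniformly in all data.
\end{lem}

\begin{proof}
We first restrict the alphabet with an explicit error. Let $(U,X)$ be a one-letter input with power $p$ and profile $J$. For $A\ge2$, put $\tilde X=Q_A(X)$ and $\Delta=X-\tilde X$, and let $\tilde J$ be the profile of $(U,\tilde X)$. Split $N=N'+N''$ into independent Gaussian parts of variances $1-1/A$ and $1/A$. For $|a|\le T$,
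\[
J(a)\le I(U;a\tilde X+N',\,a\Delta+N'')\le I(U;a\tilde X+N')+I(\Delta;a\Delta+N'').
\]
By Lemma~\ref{lem:profile}(a), the first term on the right is at most $\tilde J(a)-\log(1-1/A)\le\tilde J(a)+2/A$.

For the second term, condition on whether $|X|>A$. This event has probability $r\le p/A^2$, and on its complement $|\Delta|^2\le2/A^2$. Using $h_2(r)\le2\sqrt r$ and $\log(1+y)\le\sqrt y$, we get
\[
I(\Delta;a\Delta+N'')\le h_2(r)+r\log\Big(1+\frac{AT^2p}{r}\Big)+\frac{2T^2}{A}\le\frac{2\sqrt p+2T^2}{A}+\frac{Tp}{\sqrt A}.
\]
The same argument applies with $X$ and $\tilde X$ exchanged. The bound is concave and increasing in $p$. Hence quantization changes every $J\in\sJ_P$ on $[-T,T]$ by at most
\[
\epsilon_A=\frac{2+2\sqrt P+2T^2}{A}+\frac{TP}{\sqrt A}.
\]
Restricting the inputs to the finite alphabet $\sX=Q_A(\C)$ thus lowers $\Phi_P(\nu_T,\nu'_T)$ by at most $2\epsilon_A$.

It remains to compute the restricted supremum. For a distribution $q$ on $\sX$, put $\psi(q)=\int I(X;aX+N)\,d(\nu_T-\nu_T')(a)$ with $X\sim q$. This is a computable function of $q$, with a modulus of continuity supplied by Lemma~\ref{lem:cont}(a). An input $(U,X)$ has value $\psi(q_X)-\E\psi(q_{X\mid U})$. By Carath\'eodory's theorem, $|\sX|+1$ values of $U$ suffice to preserve both $q_X$ and this value.

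So the set $\mathcal K$ of pairs (power, value) is the image of a simplex under a computable map. Its convex hull consists of the combinations of three of its points, and it contains $(0,0)$. A point $(p,z)$ of the hull with $p>P$ can thus be scaled to the point $(P,zP/p)$ of the hull. The restricted supremum therefore equals
\[
\max_{(p,z)\in\operatorname{conv}\mathcal K}\ \frac{zP}{\max(p,P)}.
\]
This is the maximum of a computable function on a product of simplices, and it is computable.
\end{proof}

\end{document}
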